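# How Many Actuators Can Topology Defeat? A Square-Root Law for All-Frequency Pareto-Improving Damping in Linear Swing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A damping input is Pareto-improving if it lowers a forced oscillation at some node and raises it at none. Wang *et al.* showed that one actuator away from the source cannot do this at every frequency, whatever the inertias, dampings and line weights. This paper determines how many actuators such a parameter-independent limitation can cover. The setting is a lossless linear swing network, with amplitudes assessed at its $n$ dynamic nodes and control phasors chosen freely at each frequency. For an explicit topology and source, any $(1-o(1))\sqrt{n/2}$ actuators away from the source fail at all sufficiently high frequencies, for every choice of positive parameters. This is asymptotically optimal within a factor of two: for every connected topology with $n\ge3$ and every source, fewer than $\sqrt{2n}+3/2$ actuators succeed at all frequencies for suitable parameters. For almost every topology, the threshold is $(1+o(1))\log_2 n$ at every source. When the source is adjacent to all other nodes, the placements that can succeed are characterized exactly, and finding a smallest one is NP-hard.

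## I. Introduction

A forced oscillation lasts until its source is removed. In the meantime, controllable devices can inject power to oppose it [1]. Their effect also spreads through the network, so relief at one node may come with amplification at another.

Wang *et al.* [2] formalized this concern by requiring a *Pareto improvement* of the nodal amplitudes. They proved that a single actuator away from the source fails this requirement at some frequency, for all positive parameter values. They also gave a three-node path on which two actuators succeed at every frequency. These results leave open whether a limitation valid for all parameters is peculiar to one actuator.

Related work uses different criteria. Ubaid *et al.* [3] design controllers that attenuate remote vibration with few sensors and actuators. Xiao *et al.* [4] show that added passive damping can amplify individual input–output channels. Lebon *et al.* [5] minimize the number of inputs needed to decouple target nodes from a disturbance, without constraining amplitudes elsewhere.

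This paper studies the smallest number $\kappa(G,s)$ of actuators that achieve Pareto improvement at every frequency on a graph $G$ with source $s$, when both the placement and all parameters may be chosen freely. Fewer actuators are defeated by the topology alone. In these terms, [2] proves that $\kappa\ge2$, with equality in one example. The contributions, for connected graphs with $n\ge3$ dynamic nodes, are the following.

1. The largest value of $\kappa$ lies between $(1-o(1))\sqrt{n/2}$ and $\sqrt{2n}+3/2$. The limitation in [2] thus extends to order $\sqrt n$ actuators on suitable topologies, and no further.
2. For almost every graph, $\kappa=(1+o(1))\log_2n$ at every source. In contrast, $\kappa=2$ on every bipartite graph, which explains the example in [2].
3. For a source adjacent to all other nodes, a private-neighbor test decides exactly which placements can succeed. Computing $\kappa$ is NP-hard even in this case.

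Several ideas are borrowed. Asking whether some parameter choice works follows structural controllability [6]. The path expansion below carries that of [2] one order further, and the ratio $R$ in Appendix B is also from [2]. Sets whose members have external private neighbors are the open irredundant sets of [7]. The two counts in Theorem 3 adapt Bassalygo's bound for disjunctive codes (see [8]) and the girth argument of Aigner and Fromme [9].

Section II fixes the model. Sections III and IV prove an obstruction and a construction, and Section V derives the actuator counts. Section VI treats a six-node example, and Sections VII and VIII discuss and summarize the results.

## II. Model and Actuator Number

### A. Grid Model

Let $G=(V,E)$ be connected, with $n\ge3$ nodes and graph distance $\ell(i,k)$. A *realization* assigns an inertia $m_i>0$ and a damping $d_i>0$ to each node, and a weight $w_{ik}>0$ to each edge. Let $M$ and $D$ be the corresponding diagonal matrices, $W$ the weight matrix and $L$ its Laplacian. Put $\gamma_i=d_i/m_i$ and

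$$Q(p)=Mp^2+Dp+L,\qquad H(p)=Q(p)^{-1}=(h_{ik}).$$

A source with unit phasor acts at node $s$ at frequency $\omega>0$. Actuators occupy a set $C\subseteq V\setminus\{s\}$ and inject the phasor vector $-U$, supported on $C$. At $p=\mathrm j\omega$, the baseline and controlled responses are

$$a=He_s,\qquad Y=a-HU.$$

### B. Pareto Improvement and Viable Placements

**Definition 1.** An input is *harmless* if $|Y_i|\le|a_i|$ for all $i\in V$. It is a *Pareto improvement* if, in addition, one of these inequalities is strict.

**Definition 2.** A set $C$ is *viable* if, in some realization, it admits a Pareto improvement at every $\omega>0$. The *actuator number* $\kappa(G,s)$ is the smallest size of a viable set.

Supersets of viable sets are viable. When $a_i\ne0$, write

$$z_i=\sum_{c\in C}\frac{h_{ic}}{h_{is}}U_c,\qquad \frac{|Y_i|^2}{|a_i|^2}=1-2\operatorname{Re}z_i+|z_i|^2. \tag{1}$$

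A harmless input has $\operatorname{Re}z_i\ge0$. Call $U$ an *attenuating direction* if $a_i\neq0$ and $\operatorname{Re}z_i>0$ for every $i$. By (1), a small positive multiple of such a direction lowers every amplitude.

### C. Frequency-Response Facts

**Lemma 1** ([2, Lemmas 1 and 2, Theorem 2]). *Suppose the edges of positive weight form a connected graph on $V$.*

1. *For $\omega>0$, all principal submatrices of $Q(\mathrm j\omega)$ are invertible, $H$ is symmetric, and $h_{ii}\ne0$.*
2. *The polynomials $N_{ik}=h_{ik}\det Q$ all have the same positive value at $p=0$.*
3. *Any single actuator $c\neq s$ admits no Pareto improvement at some $\omega>0$.*

**Lemma 2 (Path expansion).** *Let $t=1/p$, and allow zero weights on edges of $G$. Then $h_{ik}=t^{2\ell(i,k)+2}f_{ik}(t)$. Near $t=0$, the function $f_{ik}$ is jointly analytic in $t$ and the parameters, is real for real $t$, and satisfies*

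$$f_{ik}(t)=\sum_{\Pi}\frac{\prod_{e\in\Pi}w_e}{\prod_{v\in\Pi}m_v}\Big(1-t\sum_{v\in\Pi}\gamma_v\Big)+O(t^2). \tag{2}$$

*The sum is over the shortest $i$–$k$ paths $\Pi$ of $G$, with edges $e$ and nodes $v$.*

The proof is in Appendix A. Write $\nu_{ik}=f_{ik}(0)\geq0$.

## III. A Topological Limit of Multiple Actuation

Call a node $x$ *private to* $c\in C$ if it is strictly closer to $c$ than to every other actuator. Its *type* relative to $c$ is the pair $(\ell(x,c),\ell(x,s))$.

**Theorem 1 (Parameter-independent obstruction).** *Let $C$ be nonempty, and suppose that:*

1. *each $c\in C$ has a private node of type $(1,1)$;*
2. *each $c\in C$ has a private node of type $(0,1)$ or $(1,2)$;*
3. *some node $v$ has type $(1,0)$ relative to all actuators, or type $(2,1)$ relative to all actuators.*

*Then, in every realization, $U=0$ is the only harmless input at all sufficiently high frequencies.*

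*Proof.* Fix a realization. All $\nu_{ik}$ are positive, so all $a_i$ are nonzero for large $\omega$. By (2),

$$f_{ik}=\nu_{ik}\big(1-(\gamma_i+\gamma_k+\sigma_{ik})t+O(t^2)\big),$$

where $\sigma_{ik}$ is negative if $i=k$, zero if $\ell(i,k)=1$, and positive if $\ell(i,k)\ge2$.

Put $\tau=1/\omega$, so that $t=-\mathrm j\tau$ and $t^2<0$. Suppose $U\ne0$ is harmless, and define

$$X_c=\xi_c+\mathrm j\eta_c=U_c\,\frac{1+\gamma_st}{1+\gamma_ct}.$$

The inequalities $\operatorname{Re}z_i\ge0$ survive positive scaling, so assume $\max_c|X_c|=1$. With error constants depending only on the realization,

$$z_i=\sum_{c\in C}t^{2(\ell(i,c)-\ell(i,s))}\frac{\nu_{ic}}{\nu_{is}}X_c\big(1+(\sigma_{is}-\sigma_{ic})t+O(t^2)\big). \tag{3}$$

Note that $\operatorname{Re}[X_c(1+\sigma t)]=\xi_c+\sigma\tau\eta_c$ for real $\sigma$.

At a node private to $c$, the terms of all other actuators carry at least one extra factor $t^2$. Condition 1 therefore gives

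$$\xi_c\ge-O(\tau^2). \tag{4}$$

At the node $y$ of condition 2, the leading power $t^{-2}$ is negative and $\alpha_c=\sigma_{ys}-\sigma_{yc}>0$. Hence

$$\xi_c+\alpha_c\tau\eta_c\le O(\tau^2). \tag{5}$$

At $v$, every term carries the power $t^2$, and $\beta_c=\sigma_{vc}-\sigma_{vs}>0$. Hence

$$\sum_{c\in C}\nu_{vc}(\xi_c-\beta_c\tau\eta_c)\le O(\tau^2). \tag{6}$$

By (4) and (5), each of the quantities $\xi_c$ and $-\tau\eta_c$ is at least $-O(\tau^2)$. By (6), a combination of them with fixed positive coefficients is at most $O(\tau^2)$. Each is therefore $O(\tau^2)$ in absolute value. This gives $|X_c|=O(\tau)$ for all $c$, which contradicts the normalization for small $\tau$. ∎

## IV. An All-Frequency Construction

Define the *detour* to $x$ through $c$ by

$$\lambda_c(x)=\ell(s,c)+\ell(c,x)-\ell(s,x).$$

If $c$ is a neighbor of $s$, the detour is $0$, $1$ or $2$.

**Theorem 2 (Covering construction).** *Let $b$ be a neighbor of $s$, let $A$ be a nonempty set of other neighbors of $s$, and put*

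$$P=P(b,A)=\{x:\lambda_b(x)=1\text{ and }\lambda_c(x)=2\text{ for all }c\in A\}.$$

*For a nonempty open set of realizations, $C=\{b\}\cup A\cup P$ has an attenuating direction at every $\omega>0$. In particular, $C$ is viable.*

The set $P$ is disjoint from $A\cup\{b,s\}$. The proof first solves the problem on a network with some weights set to zero. It then restores those weights, with control over the entire frequency axis.

### A. Network Facts Used in the Proof

**Lemma 3 (Network with a bridge).** *Partition $V$ into $J\ni u$ and $B\ni b$. Let all weights be $0$ or $1$. Suppose the unit edges form a connected graph on $V$ in which $\{u,b\}$ is the only edge between $J$ and $B$. Let $s\in\{u,b\}$, let all $d_i=\gamma$, and let $m_i=1$ for $i\ne b$. For a suitable $\gamma>0$, the following hold.*

1. *All $a_i$ are nonzero, for every $\omega>0$ and $m_b>0$.*
2. *Let $S\subseteq J$ be connected by unit edges, and let $c\in S$. There is $\omega_1>0$, independent of $m_b$, such that at each $\omega\le\omega_1$ some input gives $\operatorname{Re}z_i>0$ on $S$ and $z_i=0$ elsewhere. This input is supported on $c$ and the nodes outside $S$ joined to $S$ by unit edges.*
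3. *Given $\omega_1>0$, if $m_b$ is large enough, one actuator at the end of the bridge opposite $s$ has an attenuating direction at every $\omega\ge\omega_1$.*

The proof is in Appendix B. To apply the lemma, define

$$\lambda(x)=\min_{c\in A\cup\{b\}}\lambda_c(x),$$

$$B=\{x:\lambda_b(x)=0\text{ and }\lambda_c(x)\ge1\text{ for all }c\in A\},\qquad J=V\setminus B.$$

Then $b\in B$ and $A\cup\{s\}\subseteq J$. Give weight $0$ to every edge between $B$ and $J$ except $\{s,b\}$, and weight $1$ to all remaining edges. A path is *live* if all its weights are $1$. Distances are still measured in $G$, so $\nu_{ik}>0$ exactly when some shortest $i$–$k$ path of $G$ is live.

**Lemma 4 (Live shortest paths).** *With these weights:*

1. *$\nu_{xs}>0$ for every $x$, and $\nu_{xb}>0$ for $x\in B$;*
2. *$\nu_{xc}>0$ whenever $c\in A$ and $\lambda_c(x)=\lambda(x)$;*
3. *for $x\in J$, $\nu_{xb}>0$ if and only if $\lambda_b(x)=2$.*

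The proof is in Appendix C.

### B. Proof of Theorem 2

*Step 1: the base network.* By Lemma 4(1), the unit edges form a connected graph, and $\{s,b\}$ is a bridge of it. Apply Lemma 3 with $u=s$, $S=J$ and any $c\in A$. Choose $\gamma$ first, then $\omega_1$ by part 2, and then $m_b$ by part 3. Call the resulting parameter vector $\pi_0$.

For $\omega\ge\omega_1$, actuator $b$ alone has an attenuating direction. For $\omega\le\omega_1$, actuators $b$ and $c$ give $\operatorname{Re}z_i>0$ on $J$ and $z_i=0$ on $B$. Let $\Delta$ equal $a$ on $B$ and zero on $J$. Then $Q\Delta=a_se_b-a_be_s$, so the input $a_se_b$ has response $\Delta+a_ba$. Its normalized response on $B$ is therefore constant, and equals $a_sh_{bb}/a_b\ne0$. Adding a suitable small complex multiple of this input makes $\operatorname{Re}z_i>0$ everywhere.

Thus $\pi_0$ has an attenuating direction at every $\omega>0$.

*Step 2: high frequencies near $\pi_0$.* For a constant $K>0$, use the inputs $U_c=\mathrm j\,t^{2\ell(s,c)}u_c(t)$, where

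$$u_c=1-\tfrac{\gamma}{2}t\quad(c\in A),\qquad u_b=Kt,\qquad u_c=-t^3\quad(c\in P).$$

Lemma 2 gives

$$z_x=\mathrm j\sum_{c\in C}u_c(t)\,t^{2\lambda_c(x)}\frac{f_{xc}(t)}{f_{xs}(t)}=:\mathrm j\,t^{2\lambda(x)}F_x(t). \tag{7}$$

For $c\in P$ we have $\ell(b,c)=\ell(s,c)$. The triangle inequality then gives $\lambda_c(x)+1\ge\lambda_b(x)\ge\lambda(x)$. Together with Lemma 4(1), this shows that $F_x$ is analytic in $t$ and the parameters near $(0,\pi_0)$. It is real for real $t$. Substituting $t=-\mathrm j\tau$ gives, uniformly near $\pi_0$,

$$\operatorname{Re}z_x=\tau^{2\lambda(x)+1}\big[(-1)^{\lambda(x)}F_x'(0)+O(\tau^2)\big]. \tag{8}$$

We show that $\Theta_x=(-1)^{\lambda(x)}\nu_{xs}F_x'(0)$ is positive at $\pi_0$ when $K$ is large.

A live path between nodes of $J$ stays in $J$, where every $\gamma_i$ equals $\gamma$. For $x\in J$ and $c\in A$, equation (2) therefore yields

$$u_c\frac{f_{xc}}{f_{xs}}=\frac{\nu_{xc}}{\nu_{xs}}\Big(1+\big(\tfrac12-\lambda_c(x)\big)\gamma t\Big)+O(t^2).$$

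There are four cases.

- If $x\in B$, only $b$ contributes, and $\Theta_x=K\nu_{xb}>0$.
- If $x\in J$ and $\lambda(x)=0$, then $b$ contributes nothing, by Lemma 4(3). Some $c\in A$ has $\lambda_c(x)=0$, so Lemma 4(2) gives
$$\Theta_x=\frac\gamma2\sum_{c\in A:\,\lambda_c(x)=0}\nu_{xc}>0.$$
- If $\lambda(x)=1$, then $x\in J$ and again $b$ contributes nothing. Here
$$\Theta_x=\frac\gamma2\sum_{c\in A:\,\lambda_c(x)=1}\nu_{xc}+\sum_{c\in P:\,\lambda_c(x)=0}\nu_{xc}.$$
If the first sum is nonempty, it is positive by Lemma 4(2). Otherwise $x\in P$, and the second sum contains $\nu_{xx}>0$.
- If $\lambda(x)=2$, then $\Theta_x$ equals $K\nu_{xb}$ plus a term independent of $K$. By Lemma 4(3), it is positive for large $K$.

Fix such a $K$. By (8), there are $\Omega$ and a neighborhood of $\pi_0$ in which these inputs are attenuating directions at all $\omega\ge\Omega$.

*Step 3: the remaining frequencies.* Write $z_i=\sum_cU_cN_{ic}/N_{is}$. At $\pi_0$, the denominators do not vanish for $\omega\in[0,\Omega]$, by Lemmas 1 and 3(1). At each such frequency, some input makes all real parts positive. For $\omega>0$ this is Step 1. At $\omega=0$, the input $e_b$ gives $z_i=1$.

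Each of these inputs keeps working in a neighborhood of $(\omega,\pi_0)$. By compactness, a single neighborhood of $\pi_0$ serves all of $[0,\Omega]$. Its intersection with the neighborhood from Step 2 contains a nonempty open set of vectors with all edge weights positive. ∎

### C. Sources of Degree One

**Proposition 1.** *If $s$ has exactly one neighbor $u$, then $\kappa(G,s)=2$.*

*Proof.* Apply Lemma 3 with unit weights on all edges, $b=s$ and $B=\{s\}$. Let $S$ be a component of $G-\{s,u\}$, and take $c\in S$. Actuators $u$ and $c$ give a Pareto improvement for $\omega\le\omega_1$. For large $m_s$, actuator $u$ gives one for $\omega\ge\omega_1$. Lemma 1(3) excludes a single actuator. ∎

**Corollary 1.** *If $G$ is bipartite, then $\kappa(G,s)=2$ for every $s$.*

*Proof.* All detours are even, so $P$ is empty. Use Theorem 2 with $|A|=1$, or Proposition 1. ∎

## V. The Number of Actuators

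### A. An Exact Criterion for a Central Source

Suppose $s$ is adjacent to every other node. An *external private neighbor* of $c\in C$ is a node outside $C\cup\{s\}$ that is adjacent to $c$ and to no other actuator.

**Corollary 2.** *For such a source, $C$ is viable if and only if $|C|\ge2$ and some actuator has no external private neighbor.*

*Proof.* If every actuator has such a neighbor, Theorem 1 applies: each $c$ is its own private node of type $(0,1)$, and $v=s$. Single actuators are excluded by Lemma 1(3).

Conversely, if $|C|\geq2$, then $P(b,C\setminus\{b\})$ is exactly the set of external private neighbors of $b$. When it is empty, Theorem 2 applies. ∎

### B. The Square-Root Law

**Theorem 3.**

1. *Every connected graph with $n\ge3$ nodes and every source satisfy $\kappa(G,s)<\sqrt{2n}+3/2$.*
2. *Let $G'$ have minimum degree $\delta\ge1$ and no cycle of length $3$ or $4$. Form $G$ by joining a new source $s$ to all nodes of $G'$. In every realization, any $\delta$ or fewer actuators have only the zero harmless input at all sufficiently high frequencies. Moreover, $\kappa(G,s)=\delta+1$.*
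3. *There are $n$-node graphs of this kind with $\delta\ge(1-o(1))\sqrt{n/2}$.*

*Proof.* 1) By Proposition 1, assume that $s$ has neighbors $c_1,\dots,c_r$ with $r\ge2$. For $2\le i\le r$, put $P_i=P(c_i,\{c_1,\dots,c_{i-1}\})$. Theorem 2 gives $\kappa\le i+|P_i|$.

No $P_i$ contains $s$. Every other node has detour zero through some neighbor of $s$, so $P_r$ is empty and $\kappa\le r$. The sets $P_i$ are disjoint, because $\lambda_{c_i}$ equals $1$ on $P_i$ and $2$ on every later set. Consequently

$$n-1\ge\sum_{i=2}^{\kappa}|P_i|\ge\sum_{i=2}^{\kappa}(\kappa-i)=\frac{(\kappa-1)(\kappa-2)}2.$$

This gives $(\kappa-3/2)^2<2n$.

2) Let $c\in C$, with $|C|\le\delta$. Since $G'$ has no short cycles, each other actuator equals or is adjacent to at most one neighbor of $c$ in $G'$. So $c$ has an external private neighbor, and Theorem 1 applies as in Corollary 2. On the other hand, a node of degree $\delta$ and its neighbors in $G'$ form a viable set, by Corollary 2.

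3) Let $q$ be the least prime with $2q^2\ge n-1$. The prime number theorem gives $q\sim\sqrt{n/2}$. Join the point $(x,y)\in\mathbb F_q^2$ to the line $(\alpha,\beta)\in\mathbb F_q^2$ when $y=\alpha x+\beta$. This bipartite graph has no $4$-cycle.

Keep the first $\lfloor(n-1)/2\rfloor$ points and the first $\lceil(n-1)/2\rceil$ lines in lexicographic order. Each side retains at least $\lfloor(n-1)/(2q)\rfloor$ complete classes with a fixed first coordinate. Every node has one neighbor in each complete class on the other side. The minimum degree is therefore at least $(1-o(1))\sqrt{n/2}$. ∎

### C. Typical Topologies

The obstruction does not require a specially placed source. Let $G(n,\rho)$ contain each edge independently with probability $\rho$.

**Theorem 4.** *Fix $\varepsilon>0$, and let $n^{-1/3+\varepsilon}\le\rho\le1-\varepsilon$. With probability tending to one, $G=G(n,\rho)$ is connected and, simultaneously for all sources,*

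$$\kappa(G,s)=(1+o(1))\,k_*,\qquad k_*=\frac{\ln(n\rho^3)}{-\ln(1-\rho)}.$$

*In particular, $\rho=1/2$ gives $(1+o(1))\log_2n$ for almost every graph.*

*Proof.* Here $k_*=\Theta(\rho^{-1}\ln n)$. The diameter is at most two except with probability $n^2(1-\rho^2)^{n-2}=o(1)$. By Chernoff's bound, all degrees lie in $[n\rho/2,2n\rho]$ with probability $1-o(1)$. Fix $\theta\in(0,1)$.

*Lower bound.* Let $k=\lfloor(1-\theta)k_*\rfloor$, and fix $s$ and $C$ with $|C|=k$. Consider the $2k+1$ patterns $\{s,c\}$, $\{c\}$ and $\{s\}$, with $c\in C$. A node outside $C\cup\{s\}$ has a given pattern as its neighbor set within $C\cup\{s\}$ with probability at least

$$\rho^2(1-\rho)^k\ge\rho^2(n\rho^3)^{\theta-1}.$$

There are at least $n/2$ independent candidates. The pattern is therefore missing with probability at most $\exp(-n^{3\varepsilon\theta}/(2\rho))$.

There are only $\exp(O(\rho^{-1}\ln^2n))$ choices of source, placement and pattern. So all patterns occur, with probability $1-o(1)$. In a graph of diameter two, they supply conditions 1–3 of Theorem 1. Hence $\kappa>k$ for all sources.

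*Upper bound.* Fix $s$, and condition on a neighbor set of size in $[n\rho/2,2n\rho]$. For large $n$, we can choose from it a node $b$ and a set $A$ of $\lceil k_*\rceil$ other nodes. Let $T$ count the remaining neighbors of $s$ that are adjacent to $b$ and to no node of $A$. When the diameter is at most two, $T=|P(b,A)|$.

The variable $T$ is binomial, with mean at most $2n\rho^2(1-\rho)^{k_*}=2/\rho$. For $r=\lceil\theta k_*\rceil$,

$$\Pr(T\ge r)\le\big(2e/(\rho r)\big)^r=o(1/n),$$

because $\rho r\to\infty$ and $r$ is at least a constant multiple of $\ln n$. A union bound and Theorem 2 give $\kappa\le(1+\theta)k_*+2$ for all sources. Since $\theta$ was arbitrary, the result follows. ∎

### D. Complexity of Placement

**Corollary 3.** *Computing $\kappa(G,s)$ is NP-hard, even when $s$ is adjacent to all other nodes.*

*Proof.* We reduce from minimum set cover [10], with $r$ elements, each contained in some set. Create a node $b$, a node for each element, and a node for each set. Join $b$ to all elements, and each set to its elements. Identify each element node and each set node with one node of its own copy of a graph with minimum degree at least $r$ and no $3$- or $4$-cycle. The construction in Theorem 3 supplies such copies with $O(r^2)$ nodes. Call the result $G'$, and join a new source to all its nodes.

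Let $\chi(c)$ be the least number of other nodes of $G'$ whose closed neighborhoods cover the neighbors of $c$ in $G'$. Corollary 2 gives $\kappa=1+\min_c\chi(c)$.

If $c\ne b$, any other node covers at most one neighbor of $c$ within its copy, so $\chi(c)\ge r$. For $c=b$, a node that is not a set node covers at most one element, and can be replaced by a set node. So $\chi(b)$ is the minimum cover size, which is at most $r$. That size therefore equals $\kappa-1$. ∎

## VI. Case Study

Consider the six-node wheel, with the source at the center of a $5$-cycle. Theorem 3 gives $\kappa=3$, so no choice of parameters rescues two actuators. For identical machines, the frequency at which they fail can be bounded explicitly.

**Proposition 2.** *With unit inertias, unit weights and any common damping $\gamma>0$, no two actuators give a Pareto improvement at any $\omega\ge\sqrt{10}$.*

*Proof.* Put $g=3-\omega^2+\mathrm j\gamma\omega$. The baseline is the same at all rim nodes, and is $g-2$ times that value at the center.

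Some reflection exchanges the two actuators $c$, exchanges two further rim nodes $x$, and fixes the last rim node $o$. Average a nonzero harmless input with its mirror image. The average is harmless by convexity. It is nonzero, because (1) prevents a nonzero $U$ and $-U$ from both being harmless.

The symmetric responses $\Delta=HU$ form a one-dimensional space. Substitution into the three unactuated rows shows that it is spanned by

$$\Delta_s=2(g^2+g-1),\qquad \Delta_x=g^2+4g+1,$$

$$(\Delta_c,\Delta_o)=\begin{cases}(g^3+2g^2-5g-8,\ 4g+10),&\text{adjacent actuators},\\(g^3+g^2-5g+1,\ 2g^2+4g-8),&\text{otherwise}.\end{cases}$$

Hence

$$\frac{2z_x}{z_s}=g+1-\frac{7g+1}{g^2+g-1},$$

$$\frac{z_c}{z_x}=g-2+\frac{2g-6}{g^2+4g+1}\quad\text{or}\quad g-3+\frac{6g+4}{g^2+4g+1}.$$

Each expression is $g$, plus a constant at most $1$, plus two simple fractions. The poles are real and exceed $-4$. The residues are real, and their absolute values sum to at most $7$.

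For $\omega^2\ge10$ we have $\operatorname{Re}g\le-7$. Each expression then has real part at most $-6+7/3<0$ and imaginary part at least $(1-7/9)\operatorname{Im}g>0$. Both successive phase differences thus lie in $(\pi/2,\pi)$. So $z_s,z_x,z_c$ lie in no closed half-plane bounded by a line through the origin, which contradicts (1). ∎

The largest undamped natural frequency of this network is $\sqrt6$. The obstruction is therefore present from about $1.3$ times that frequency onward, at every damping level.

## VII. Discussion

### A. Implications for Power Systems

Within this model, some failures of multi-actuator damping cannot be repaired by retuning inertia, damping or line reactances. Corollary 2 also shows that spreading actuators out can be counterproductive. Around a central source, all-frequency improvement requires one actuator whose neighbors are all actuated or shared with other actuators.

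### B. Limitations and Future Work

The criterion here covers dynamic nodes. The impossibility results remain valid if buses eliminated by Kron reduction are also monitored, but the constructions make no claim about those buses.

The onset frequency in Theorem 1 depends on the parameters, as it must under a rescaling of time. It may lie beyond the range where a swing model is accurate. The constructions use weak lines and one large inertia. They provide phasors frequency by frequency, and guarantee neither a causal controller nor a uniform amount of attenuation.

Two extremal questions remain open. One is the constant in the square-root law. The other is how large $\kappa$ can be at all sources of one graph simultaneously. Theorems 3 and 4 place this between $n^{1/3-o(1)}$ and $O(\sqrt n)$.

## VIII. Conclusion

In linear swing networks, the parameter-independent limit on all-frequency Pareto improvement extends well beyond a single actuator. Topology alone defeats order $\sqrt n$ actuators in the worst case, and about $\log_2n$ on almost every graph. For amplitudes assessed at the dynamic nodes, one construction shows that neither order can be increased.

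## Appendix A: Proof of the Path Expansion

Write $t^2Q=Z-t^2W$, with $Z=\operatorname{diag}(m_i+d_it+L_{ii}t^2)$. For small $t$, locally uniformly in the parameters,

$$H=\sum_{r\ge0}t^{2r+2}(Z^{-1}W)^rZ^{-1}.$$

Entry $(i,k)$ of term $r$ is a sum over walks with $r$ edges. It vanishes identically for $r<\ell(i,k)$, which gives the factorization and analyticity. For $r=\ell(i,k)$, the walks are the shortest paths, and each node $v$ on a path contributes $m_v^{-1}(1-\gamma_vt+O(t^2))$. Longer walks contribute $O(t^2)$ to $f_{ik}$. ∎

## Appendix B: Proof of the Bridge Lemma

*Part 1.* Let $J'=J\setminus\{u\}$ and $\mu=p^2+\gamma p$. For $k\in\{u,b\}$, the rows $J'$ of $QHe_k=e_k$ give $h_{ik}=\phi_ih_{uk}$ on $J$, where

$$\phi_u=1,\qquad\phi_{J'}=(\mu I+L_{J'J'})^{-1}W_{J'u}.$$

Likewise $h_{ik}=\phi_ih_{bk}$ on $B$, with $\phi_b=1$.

Each $\phi_i$ is a rational function of $\mu$, with coefficients independent of $\gamma$ and $m_b$. It equals $1$ at $\mu=0$, so it has finitely many zeros. The curves $\{-\omega^2+\mathrm j\gamma\omega:\omega>0\}$ are disjoint for distinct $\gamma$. Choose a $\gamma$ whose curve avoids all these zeros.

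Define

$$g_J=Q_{uu}-\sum_{i\in J\setminus\{u\}}w_{ui}\phi_i,\qquad g_B=Q_{bb}-\sum_{i\in B\setminus\{b\}}w_{bi}\phi_i.$$

Row $u$ of $QHe_b=e_b$ and row $b$ of $QHe_u=e_u$ read

$$g_Jh_{ub}=h_{bb},\qquad g_Bh_{ub}=h_{uu}.$$

By Lemma 1(1), $h_{uu}$, $h_{bb}$ and $h_{ub}$ are therefore all nonzero. Hence every $a_i$ is nonzero.

*Part 2.* Take $\Delta_S=a_uQ_{SS}^{-1}e_c$ and $\Delta=0$ outside $S$. The input $U=Q\Delta$ has the stated support. On $S$, the value $z_i=(Q_{SS}^{-1})_{ic}/\phi_i$ does not depend on $m_b$, and it tends to $(L_{SS}^{-1})_{ic}$ as $\omega\to0$. This limit is positive, because $L_{SS}$ is an irreducible nonsingular M-matrix.

*Part 3.* For the single actuator, $z$ is constant on $J$ and constant on $B$. The ratio of its value on the actuator's side to its value on the source's side is

$$R=h_{uu}h_{bb}/h_{ub}^2=g_Jg_B.$$

If $R$ is nonreal, a suitable input phase puts both values in the open right half-plane.

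Since $Q_{JJ}\phi_J=g_Je_u$, we have $\operatorname{Im}g_J=\gamma\omega\|\phi_J\|^2>0$. Similarly $\operatorname{Im}g_B>0$. On $[\omega_1,\infty)$ the $\phi_i$ are bounded. Thus $\arg g_J\in(0,\pi)$ is continuous and tends to $\pi$, so it has a positive infimum, independent of $m_b$.

Also $|g_B+m_b\omega^2|\le K_0\omega$ on this interval, with $K_0$ independent of $m_b$. Hence $\arg g_B\to\pi$ uniformly as $m_b\to\infty$. For large $m_b$, the sum of the two arguments lies in $(\pi,2\pi)$ at all $\omega\ge\omega_1$, so $R$ is nonreal. ∎

## Appendix C: Proof of the Live-Path Lemma

If $y$ lies on a shortest path from $c$ to $x$, the triangle inequality gives, for every node $c'$,

$$\lambda_{c'}(y)-\lambda_c(y)\ge\lambda_{c'}(x)-\lambda_c(x). \tag{9}$$

Since $\lambda_s\equiv0$, it follows that $\lambda_{c'}(y)\ge\lambda_{c'}(x)$ whenever $y$ lies on a shortest $s$–$x$ path.

*Part 1.* If $x\in B$, take a shortest $s$–$x$ path through $b$. Each node $y\ne s$ on it has $\lambda_b(y)=0$ and $\lambda_c(y)\ge\lambda_c(x)\ge1$ for $c\in A$. These nodes lie in $B$, so the path is live, and so is its portion from $b$.

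If $x\in J$ and $\lambda_c(x)=0$ for some $c\in A$, take a shortest $s$–$x$ path through $c$. Its nodes other than $s$ have $\lambda_c=0$, so it lies in $J$.

Any other $x\in J$ has $\lambda_b(x)\ge1$. Then $\lambda_b\ge1$ along every shortest $s$–$x$ path, so these paths lie in $J$.

*Part 2.* By (9), $\lambda_b-\lambda_c\ge0$ along any shortest $c$–$x$ path. This difference is negative on $B$. The path therefore lies in $J$ and is live.

*Part 3.* A live path from $b$ to $x\in J$ passes through $s$, so its length is at least $1+\ell(s,x)$. By part 1, this length is attained. It equals $\ell(b,x)$ exactly when $\lambda_b(x)=2$. ∎
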